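# The Efficiency Gain from Estimating the Density Ratio under Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label shift, a target mean can be estimated consistently from any guess of the outcome density ratio, and recent procedures estimate this ratio in order to become efficient. This paper determines how much variance that step removes. The gain is exactly zero whenever the covariates have a complete sufficient statistic for the outcome, as they do in the simulation designs used to illustrate these procedures. For $d$ conditionally independent features from a general smooth family, and a regularized integral equation, the gain is of order $d^{-3}$. Its coefficient is a Fisher divergence between the guess and the truth, weighted by the square of Efron's statistical curvature. Over all measurable guesses within a fixed factor of the truth, the gain is $O(d^{-2})$, and this order is attained. For the unregularized equation with Gaussian features, the curvature of the model is replaced by that of its analytic hull. As a by-product, we show that a one-parameter family has a fifth-order efficient estimator if and only if its curvature vanishes.

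**Keywords:** density ratio, higher-order efficiency, label shift, semiparametric statistics, statistical curvature.

## 1. Introduction

An outcome that is recorded in one population is often needed in another, where only its consequences can be measured. A clinic may have repeated assays of a biomarker but no reference measurement, and a camera may take many frames of an object whose position is never annotated. In such cases the law of the covariates $X$ given the outcome $Y$ is plausibly the same in both populations, while the law of $Y$ changes. This assumption is called *label shift*. The change is described by the ratio $\rho=q/p$ of the target and source densities of $Y$.

Lipton, Wang and Smola (2018) estimated $\rho$ for discrete outcomes, and Liu and Guo (2026) studied convergence rates for continuous ones. For inference on a target parameter, Lee, Ma and Zhao (2025a) showed that $\rho$ can be replaced by an arbitrary guess $\rho^*$ without losing consistency. Lee, Ma and Zhao (2025b) then refined the guess in stages to reach the semiparametric efficiency bound, and related their estimator to prediction-powered inference (Angelopoulos et al., 2023). Liu, Wang and Han (2026) proposed a sieve estimator aimed at the same bound. None of these papers determines how far the variance under a wrong guess is from the bound.

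The goal of this paper is to find that gap, and the feature of the model that produces it. Suppose that the parameter is $\mathrm E_q\{s(Y)\}$ and that $X$ consists of $d$ features that are independent and identically distributed given $Y$. Our main result is that the gap equals

$$
d^{-3}\int\Big(\frac{\gamma\, s'}{I}\Big)^2\Big\{\Big(\log\frac{\lambda^*}{\lambda}\Big)'\Big\}^2\lambda\,dy+o(d^{-3}).
$$

Here $I$ and $\gamma$ are the Fisher information and the statistical curvature of one feature, and $\lambda,\lambda^*$ are explicit transforms of $\rho,\rho^*$.

Statistical curvature was introduced by Efron (1975), following Rao (1961). It appears in the $d^{-2}$ term of the variance of the maximum likelihood estimator (MLE), and it measures the variability of the observed information (Efron and Hinkley, 1978). The bias-corrected MLE is optimal at order $d^{-2}$ simultaneously for all parameter values, which suggests that the guess can matter only at the next order. There, Ghosh and Sinha (1982) gave a counterexample to the optimality of the MLE, while Kano (1997) proved optimality within a restricted class of estimators. Our question requires the optimum at order $d^{-3}$ over all statistics, which we obtain. To our knowledge, neither this optimum nor its dependence on the weight has been derived before.

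Section 2 reviews the variance formula, and Section 3 defines the gain. Section 4 presents the asymptotic theory. Section 5 treats the unregularized equation, Section 6 gives examples, and Section 7 concludes. The proofs are in the Supplementary Material.

## 2. Review: Pseudo-Labels and the Efficiency Bound

We observe $(Y_i,X_i)$, $i\le n$, from the source and $X_i$, $n<i\le N$, from the target. The proportion $\pi=n/N\in(0,1)$ is fixed. We write $\mathrm E_y$ for the expectation given $Y=y$, which is common to both populations. The parameter is $\theta=\mathrm E_q\{s(Y)\}$.

### 2.1. The Variance under a Working Density Ratio

A *pseudo-label* $b(X)$ defines the unbiased estimator

$$
\hat\theta_b=\frac1{N-n}\sum_{i>n}b(X_i)+\frac1n\sum_{i\le n}\rho(Y_i)\{s(Y_i)-b(X_i)\}.
$$

Define the weight and inner product

$$
\lambda=p\Big(\frac{\rho^2}{\pi}+\frac{\rho}{1-\pi}\Big),\qquad (u,v)_\lambda=\int \mathrm E_y(uv)\,\lambda(y)\,dy,
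$$

with norm $\|\cdot\|_\lambda$. Let $\lambda^*$ be the same weight with $\rho^*$ in place of $\rho$, and let $\mathcal H$ be the space of functions of $X$ alone with finite norm. Write $\beta(y)=\mathrm E_yb-s(y)$ and $V_0=\mathrm{var}_q\{s(Y)\}/(1-\pi)$. Expanding the two sample variances gives

$$
V(b):=N\,\mathrm{var}(\hat\theta_b)=V_0+\|b-s\|_\lambda^2+\frac{2\,\mathrm{cov}_q(s,\beta)}{1-\pi}-\frac{(\mathrm E_q\beta)^2}{\pi(1-\pi)}.\tag{1}
$$

Given a guess $\rho^*$, Lee, Ma and Zhao use the pseudo-label

$$
b^*(x)=\frac{\mathrm E_p\{a(Y)\rho^*(Y)\mid x\}}{\mathrm E_p\{\rho^{*2}(Y)+\pi\rho^*(Y)/(1-\pi)\mid x\}},\qquad\text{where $a$ solves }\ \mathrm E_yb^*=s(y).\tag{2}
$$

Their estimator does not use the true $\rho$. Nevertheless, with a correct prediction model, the asymptotic variance they obtain for it is $V(b^*)/N$; see Theorem 1 of their 2025a paper and the proof of Theorem 4 of their 2025b paper. For $\rho^*=\rho$ this is the efficiency bound.

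### 2.2. The Open Question and Our Contributions

The variance $V(b^*)$ depends on the guess only through the solution of a Fredholm equation of the first kind, so the dependence cannot be read off. We make it explicit.

When $Y$ is continuous and the kernel is square integrable, the integral operator in (2) is compact and has no bounded inverse. We therefore do not use Lemma 1 of Lee, Ma and Zhao (2025b), which asserts one. Instead we define the pseudo-label variationally. All our results concern the population variance $V$. They do not describe the additional finite-sample error from estimating $b^*$.

## 3. Proposed Measure of the Gain

Unless stated otherwise, $\rho^*/\rho$ is bounded away from zero and infinity, so that $\lambda$ and $\lambda^*$ give equivalent norms.

### 3.1. The Exact Equation

Suppose that some $b\in\mathcal H$ has $\mathrm E_yb=s(y)$ almost everywhere, and let $b_{\lambda,\infty}$ minimize $\|b-s\|_\lambda$ among such $b$. The function in (2) is a posterior mean under a prior proportional to $\lambda^*$. If $a$ is square integrable, it is therefore $\lambda^*$-orthogonal to every unbiased estimator of zero, and so it equals $b_{\lambda^*,\infty}$. We define the gain from replacing the guess by the truth as

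$$
\Delta_\infty(\rho^*)=V(b_{\lambda^*,\infty})-V(b_{\lambda,\infty}).
$$

Part (i) below is Pythagoras' theorem. Part (ii) is the argument of Lehmann and Scheffé (1950): both minimizers are functions of the sufficient statistic, and their difference has conditional mean zero.

**Proposition 1.** *(i) $\Delta_\infty(\rho^*)=\|b_{\lambda^*,\infty}-b_{\lambda,\infty}\|_\lambda^2$.*

*(ii) Suppose that $T(X)$ is sufficient for $y$, and complete in the sense that $u(T)\in\mathcal H$ and $\mathrm E_yu(T)=0$ almost everywhere imply $u(T)=0$. Then $\Delta_\infty(\rho^*)=0$ for every guess.*

### 3.2. The Regularized Equation

In practice (2) must be regularized. For $0<\kappa<\infty$, let

$$
(u,v)_{\lambda,\kappa}=(u,v)_\lambda+\kappa\int(\mathrm E_yu)(\mathrm E_yv)\,\lambda\,dy,
$$

and let $b_{\lambda,\kappa}$ minimize $\|b-s\|_{\lambda,\kappa}$ over $\mathcal H$. The minimizer always exists and is characterized by

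$$
(u,\,b_{\lambda,\kappa}-s)_{\lambda,\kappa}=0\qquad\text{for all }u\in\mathcal H.\tag{3}
$$

Equivalently, $b_{\lambda,\kappa}$ is the posterior mean of $a(Y)$ under the prior $\lambda$, where $\kappa^{-1}(a-s)+\mathrm E_yb_{\lambda,\kappa}=s$. This is the ridge version of (2). The same criterion defines the bias-constrained estimator of Diskin, Eldar and Wiesel (2021). We set

$$
\Delta_\kappa(\rho^*)=V(b_{\lambda^*,\kappa})-V(b_{\lambda,\kappa}).
$$

## 4. Asymptotic Theory

### 4.1. The Gain from a Smooth Guess

Let $Y$ take values in $[0,1]$. Given $Y=y$, let $X=(Z_1,\dots,Z_d)$ have independent components with density $f(z\mid y)>0$. Each $Z_i$ may be a vector. The family $f$ is defined on a compact interval $\mathcal Y$ that contains $[0,1]$ in its interior. Write

$$
\ell_j=\partial_y^j\log f,\qquad I=\mathrm E_y\ell_1^2,\qquad \gamma^2=\frac{\mathrm{var}_y(\ell_2)}{I^2}-\frac{\{\mathrm E_y(\ell_1\ell_2)\}^2}{I^3},\qquad w=\Big(\frac{\gamma s'}{I}\Big)^2 .
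$$

Thus $\gamma$ is Efron's curvature. Let $\mathcal G$ be the class of functions $g(z,y)$ that are smooth (that is, $C^\infty$) in $y$ and satisfy

$$
\int\sup_{y\in\mathcal Y}|\partial_y^jg(z,y)|^k\,\sup_{y\in\mathcal Y}f(z\mid y)\,dz<\infty\qquad\text{for all }j,k\ge0.
$$

Call a weight *admissible* if it is absolutely continuous on $[0,1]$, positive inside, zero at both endpoints, and has $\int\lambda'^2/\lambda<\infty$. We use the following conditions.

- **(A1)** $\ell_1\in\mathcal G$, and $s$ is smooth on $\mathcal Y$.
- **(A2)** $I>0$, and $y\mapsto f(\cdot\mid y)$ is injective on $\mathcal Y$.
- **(A3)** $p$ is admissible, and $\rho$ is Lipschitz and positive on $[0,1]$.
- **(A4)** $\rho^*$ is Lipschitz and positive on $[0,1]$.
- **(A5)** $\kappa=\kappa_d$ satisfies $d^3\le\kappa\le d^M$ for some fixed integer $M$.

Conditions (A1) and (A2) cover smooth identifiable curved exponential families with positive information, as well as logistic and Student location families. Admissibility is the usual condition for the van Trees inequality (Gill and Levit, 1995). Under (A3) and (A4), both $\lambda$ and $\lambda^*$ are admissible.

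The first result identifies the optimal pseudo-label up to an error of order $o(d^{-3/2})$, and the second gives the gain. They are proved in Sections S.1 and S.2.

**Lemma 1.** *Assume (A1) and (A2), and fix $M$. For each smooth function $\zeta$ there is a statistic $b^\zeta$, depending only on $f,s,\zeta,M$ and $d$, with the following properties.*

*(i) Uniformly on $[0,1]$, $\mathrm E_yb^\zeta-s(y)=O(d^{-M-3})$.*

*(ii) Uniformly on $[0,1]$, $d^3\,\mathrm E_y(b^{\zeta_1}-b^{\zeta_2})^2\to(\zeta_1-\zeta_2)^2w$.*

*(iii) If $\lambda$ is admissible, $\kappa/d\to\infty$ and $\kappa\le d^M$, then*

$$
\limsup_{d\to\infty}\,d^3\|b^\zeta-b_{\lambda,\kappa}\|_{\lambda,\kappa}^2\le\int(\zeta-\lambda'/\lambda)^2\,w\,\lambda\,dy.
$$

**Theorem 1.** *Assume (A1)–(A5). As $d\to\infty$,*

$$
d\,\{V(b_{\lambda,\kappa})-V_0\}\to\int\frac{s'^2}{I}\,\lambda\,dy,\qquad
d^3\,\Delta_\kappa(\rho^*)\to\int\Big(\frac{\gamma s'}{I}\Big)^2\Big\{\Big(\log\frac{\lambda^*}{\lambda}\Big)'\Big\}^2\lambda\,dy .
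$$

The first limit shows that not observing the target labels costs order $d^{-1}$. The second shows that learning $\rho$ changes this cost by a fraction of order $d^{-2}$ at most. The coefficient depends on the derivative of the error in the guess. Hence, in a curved model, a guess that is uniformly close to $\rho$ but oscillates can be worse than a distant smooth one.

**Remark 1.** The proof shows where the curvature comes from. To leading order, the two pseudo-labels differ by $d^{-1}s'I^{-2}(\log\lambda^*/\lambda)'$ times the part of $d^{-1}\sum_i\ell_2(Z_i,y)+I$ that is uncorrelated with the score. Up to scale, that part is the approximate ancillary of Efron and Hinkley (1978), and its variance is $\gamma^2I^2/d$.

**Remark 2.** If $\rho^*$ also replaces $\rho$ in $\hat\theta_b$, with $b=b_{\lambda^*,\kappa}$, the estimator has bias $\int(\rho-\rho^*)\beta p\,dy$. By (S.7) below, its square is $o(\kappa^{-1}d^{-3})$. This is negligible on the scale $d^{-3}/N$ of the gain once $\kappa\ge N$. Thus (A5) accommodates every sample size that is polynomial in $d$.

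Lemma 1 also has a consequence in parametric estimation, with $y$ as the parameter and $d$ as the sample size. Let $\mathcal C$ be the class of estimator sequences for $s(y)$ whose bias is $o(d^{-2})$ uniformly on $[0,1]$. Call $b\in\mathcal C$ *fifth-order efficient* if

$$
\|b-s\|_\lambda^2\le\|\tilde b-s\|_\lambda^2+o(d^{-3})
$$

for every $\tilde b\in\mathcal C$ and every admissible $\lambda$.

**Corollary 1.** *Under (A1) and (A2), a fifth-order efficient estimator exists if and only if $\gamma s'=0$ throughout $[0,1]$.*

The proof is in Section S.3. There is no conflict with Kano (1997), who compares Fisher-consistent estimators under a prescribed form of bias correction. The class $\mathcal C$ also allows corrections proportional to the ancillary in Remark 1.

### 4.2. The Gain from a Rough Guess

A guess computed from data may vary with $d$ and need not be smooth. The next result is uniform over such guesses, and is proved in Section S.5. For $K>1$, let $\mathcal R_K$ be the set of measurable $\rho^*$ with $K^{-1}\le\rho^*/\rho\le K$.

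**Theorem 2.** *Assume (A1)–(A3) and (A5), and fix $K>1$.*

*(i) $\sup_{\rho^*\in\mathcal R_K}|\Delta_\kappa(\rho^*)|=O(d^{-2})$.*

*(ii) If $Z_i\mid y\sim N_2\{(y,y^2),\mathbf I\}$ and $s(y)=y$, then $\liminf_d d^2\sup_{\rho^*\in\mathcal R_K}\Delta_\kappa(\rho^*)>0$.*

So every guess in $\mathcal R_K$ achieves the first limit in Theorem 1. The guesses used in (ii) oscillate at the scale $d^{-1/2}$ at which $X$ resolves $Y$.

## 5. Discussion on the Unregularized Equation

One might expect Theorem 1 to hold for $\kappa=\infty$ as well. It does not in general, because exact unbiasedness on the model can force unbiasedness on a larger set. We determine the correct law for Gaussian features. The description of unbiased estimators of zero by an ideal of analytic functions goes back to Kagan and Palamodov (1967).

- **(B1)** $Z_i\mid y\sim N_J\{\mu(y),\mathbf I\}$, where $\mu$ is smooth and injective on $\mathcal Y$, and $I=|\mu'|^2>0$.

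Let $\mathcal A$ be the algebra of entire functions $U$ on $\mathbb C^J$ that are real on $\mathbb R^J$ and satisfy $|U(m)|\le Ce^{C|m|^2}$ for some $C$. Define

$$
\mathcal J=\{U\in\mathcal A:U\circ\mu=0\text{ on }[0,1]\},\qquad \mathcal N_y=\{\nabla U(\mu(y)):U\in\mathcal J\}.
$$

- **(B2)** $s=S\circ\mu$ on $[0,1]$ for some $S\in\mathcal A$.
- **(B3)** The dimension of $\mathcal N_y$ is constant on $[0,1]$.

By Section S.4, (B2) holds exactly when an unbiased pseudo-label exists for all large $d$. Condition (B3) excludes singular points.

**Lemma 2.** *Assume (B1) and (B3). Near each of its points, the curve $\mu([0,1])$ lies in an analytic manifold $\mathcal M$ on which every $U\in\mathcal J$ vanishes, and whose normal space at $\mu(y)$ is $\mathcal N_y$.*

We call $\mathcal M$ the *analytic hull* of the model. Let $\Pi=\Pi_y$ be the orthogonal projection onto $\mathcal N_y$, and let $\xi(y)=(\mathbf I-\Pi)\nabla S(\mu(y))$. This vector does not depend on the choice of $S$.

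**Theorem 3.** *Assume (A3), (A4) and (B1)–(B3). As $d\to\infty$,*

$$
d\,\{V(b_{\lambda,\infty})-V_0\}\to\int|\xi|^2\lambda\,dy,\qquad
d^3\,\Delta_\infty(\rho^*)\to\int\frac{|\Pi\xi'|^2}{I^2}\Big\{\Big(\log\frac{\lambda^*}{\lambda}\Big)'\Big\}^2\lambda\,dy .
$$

The proofs are in Sections S.6 and S.7. The vector $\Pi\xi'$ is the second fundamental form of $\mathcal M$ evaluated at $(\mu',\xi)$. If the hull is the curve itself, then $\xi=s'\mu'/I$ and $|\Pi\xi'|^2=\gamma^2s'^2$, so Theorems 1 and 3 agree.

## 6. Examples

### 6.1. Linear Gaussian designs

The simulation of Lee, Ma and Zhao (2025b) takes $X\mid Y\sim N_3(\alpha Y,\mathbf I)$ with $|\alpha|^2=3/2$, $p=N(0,2)$, $q=N(1,1)$ and $\pi=1/2$. The statistic $T=\alpha^{\mathrm T}X/|\alpha|^2\sim N(y,2/3)$ is complete and sufficient. For any guess, bounded or not, a solution of (2) with $s(y)=y$ is a function of $T$, and hence equals $T$. Since $\mathrm E_p\rho^2=2e^{1/3}/\sqrt3$, the variance is always

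$$
V(T)=\frac{10}{3}+\frac{8e^{1/3}}{3\sqrt3}\approx5.48 .
$$

Their Table 1 reports, at $N=500$, a ratio of 1.37 between the mean squared errors under the wrong and the true density ratio. This difference is therefore not a difference of asymptotic variances. It must come from smoothing, regularization or other finite-sample effects. The continuous-outcome design (12) of Liu, Wang and Han (2026) has a complete sufficient statistic too.

### 6.2. Curved designs

Let $s(y)=y$. For Cauchy measurement errors, $I=1/2$ and $\gamma^2=5/2$. Theorem 1 gives

$$
d^3\Delta_\kappa(\rho^*)\to10\int\{(\log\lambda^*/\lambda)'\}^2\lambda\,dy .
$$

Next take Gaussian features with $\mu=(y,\varphi(y))$, for which $w=\varphi''^2/(1+\varphi'^2)^5$. If $\varphi$ is a polynomial, a sine or an exponential, then $m_2-\varphi(m_1)\in\mathcal J$, and both theorems give the same limits.

If $\varphi$ is smooth but nowhere analytic, the analytic implicit function theorem forces $\mathcal N_y=\{0\}$, and Lemma 2 gives $\mathcal J=\{0\}$. The sample mean is then complete, so $\Delta_\infty=0$ for every $d$, while Theorem 1 still applies to $\Delta_\kappa$. The limits $d\to\infty$ and $\kappa\to\infty$ thus do not commute.

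For an intermediate case, take the same nowhere analytic $\varphi$ and $\mu=(y,\varphi,y\varphi)$. The hull is the saddle $m_3=m_1m_2$, and

$$
|\Pi\xi'|^2=\frac{\{(1+y^2)\varphi'-y\varphi\}^2}{(1+y^2+\varphi^2)^3}.
$$

## 7. Conclusion

Knowing the density ratio improves an unbiased pseudo-label only if the model for $X$ given $Y$ has no complete sufficient statistic. With informative covariates, the improvement over a smooth guess is of order $d^{-3}$ and is governed by curvature. Our proofs require a scalar outcome, conditionally independent and identically distributed features, and a source density that vanishes at the endpoints. The law for the unregularized equation is proved only for Gaussian features.

---

# Supplementary Material

Throughout, $\varepsilon=1/d$, $\Lambda=\lambda'/\lambda$ and $\Lambda^*=\lambda^{*\prime}/\lambda^*$. Smooth functions on $\mathcal Y$ are extended to $\mathbb R$ with bounded derivatives.

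## S.1. Proof of Lemma 1

**Step 1: expansions.** The class $\mathcal G$ is an algebra closed under $\partial_y$, and $\partial_y\mathrm E_yg=\mathrm E_y(\partial_yg+g\ell_1)$. For $g\in\mathcal G$, define

$$
\bar g(y)=\varepsilon\sum_{i=1}^dg(Z_i,y),\qquad \mathbb Mg=\bar g(y)-\mathrm E_yg,\qquad g^\perp=g-\mathrm E_yg-\ell_1\mathrm E_y(g\ell_1)/I .
$$

Let $A=\mathbb M\ell_1$ be the mean score. Then

$$
\partial_y\mathbb Mg=\mathbb M\partial_yg-\mathrm E_y(g\ell_1),\qquad \mathbb Mg=\mathbb Mg^\perp+A\,\mathrm E_y(g\ell_1)/I.\tag{S.1}
$$

Write $R=O_*(\varepsilon^a)$ if $(\mathrm E_y|R|^k)^{1/k}=O(\varepsilon^a)$ for every $k$, uniformly in $y\in[0,1]$.

A *form of degree $k$* is a finite sum of terms $c(y)\prod_{j=1}^k\mathbb Mg_j$, with $c$ smooth and $g_j\in\mathcal G$, none depending on $d$. It is $O_*(\varepsilon^{k/2})$ by the Marcinkiewicz–Zygmund inequality. Multiplying out the sums shows that its mean is a polynomial in $\varepsilon$ with smooth coefficients.

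A statistic $B$ is *expandable* if there are forms $B_k$ of degree $k$ such that $B=\sum_{k<r}B_k+O_*(\varepsilon^{r/2})$ for every $r$. Its mean then has an asymptotic expansion in integer powers of $\varepsilon$, with smooth coefficients and leading term $B_0$.

By Taylor's theorem, expandability is preserved by sums, products and smooth maps with bounded derivatives. Moreover, if $t$ is expandable, takes values in $\mathcal Y$ and has leading term $y$, then $\bar g(t)$ is expandable. Indeed, its Taylor remainder of order $r$ around $y$ is at most

$$
|t-y|^r\,\varepsilon\sum_i\sup_{\mathcal Y}|\partial_y^rg(Z_i,\cdot)|=O_*(\varepsilon^{r/2}).
$$

**Step 2: an approximate MLE.** We first find a bounded vector $T(z)$ such that $y\mapsto \mathrm E_yT$ is an embedding of $\mathcal Y$. The mean of $\mathrm{sign}\,\ell_1(Z,y_0)$ has positive derivative near $y_0$. Finitely many such functions therefore give an immersion that separates all nearby pairs of points. The remaining pairs form a compact set, and by (A2) finitely many indicators separate them.

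Extend the inverse of the embedding to a smooth $\mathcal Y$-valued map $\Psi$ with bounded derivatives, so that $\Psi(\mathrm E_yT)=y$ on $[0,1]$. Let $\chi:\mathbb R\to\mathcal Y$ be smooth, with bounded derivatives, and equal to the identity near $[0,1]$. Set

$$
t_1=\Psi(\bar T),\qquad t_{k+1}=\chi\{t_k+\bar\ell_1(t_k)/I(t_k)\}.
$$

Each $t_k$ is expandable with leading term $y$, and $\chi$ changes its argument by $O_*(\varepsilon^a)$ for every $a$. Between $t_k$ and $t_{k+1}$ we have $\bar\ell_2=-I(t_k)+O_*(\varepsilon^{1/2})$. By the mean value theorem and induction, $\bar\ell_1(t_k)=O_*(\varepsilon^{k/2})$.

Take $t=t_4$ and $\delta=t-y$. Expanding $\bar\ell_1(t)$ around $y$ gives

$$
\delta=I^{-1}\{A+\delta\,\mathbb M\ell_2+\bar\ell_3(y)\delta^2/2+\bar\ell_4(y)\delta^3/6\}+O_*(\varepsilon^2).
$$

Start from $\delta=O_*(\varepsilon^{1/2})$ and substitute into the right side three times. Each substitution gains a factor $\varepsilon^{1/2}$ in the error, and every explicit term contains a factor $A$. Expanding $s(t)$ then yields

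$$
s(t)-s(y)=AG+O_*(\varepsilon^2),\qquad G=s'/I+\mathbb Mg+G_2,\qquad g=s'\ell_2/I^2+c\,\ell_1,\tag{S.2}
$$

where $c$ is smooth and $G_2$ is a form of degree 2. In particular, $g^\perp=s'\ell_2^\perp/I^2$, so $\mathrm E_y(\mathbb Mg^\perp)^2=\varepsilon w$. By (S.1), there are a smooth $c_0$ and a $g_1\in\mathcal G$ such that

$$
\partial_yG=c_0+\mathbb Mg_1+O_*(\varepsilon).
$$

**Step 3: construction of $b^\zeta$.** Let $v=g_1^\perp+\zeta g^\perp$. Since $\mathrm E_yv=0$ and $\mathrm E_y\partial_yv=-\mathrm E_y(v\ell_1)=0$, we have $\bar v(t)=\mathbb Mv+O_*(\varepsilon)$. Define

$$
b^\zeta=s(t)+\varepsilon\bar v(t)-\sum_{j=1}^{M+2}\varepsilon^j\phi_j(t).
$$

Here $\phi_j$ is chosen recursively as the coefficient of $\varepsilon^j$ in the bias left by the first $j-1$ corrections. This is the usual iterated bias correction. It gives (i), because $\mathrm E_y\phi_j(t)=\phi_j(y)+O(\varepsilon)$.

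As $\mathrm E_y\bar v(t)=O(\varepsilon)$, the function $\phi_1$ does not depend on $\zeta$. Hence

$$
b^\zeta-s=AG+\varepsilon\,\mathbb M(g_1^\perp+\zeta g^\perp)-\varepsilon\phi_1-\varepsilon\phi_1'A/I+O_*(\varepsilon^2).\tag{S.3}
$$

It follows that $b^{\zeta_1}-b^{\zeta_2}=\varepsilon(\zeta_1-\zeta_2)\mathbb Mg^\perp+O_*(\varepsilon^2)$, which gives (ii).

**Step 4: near-optimality.** Let $H$ be a sum of forms, and let $f_d$ be the density of $X$ given $y$. Since $\lambda$ vanishes at the endpoints, $\int_0^1\partial_y(Hf_d\lambda)\,dy=0$ for each $x$. Multiply by $u\in\mathcal H$ and integrate over $x$. Fubini's theorem applies because $\Lambda\in L^2(\lambda)$, and we obtain

$$
(u,AH)_\lambda=-\varepsilon\,(u,\ \partial_yH+\Lambda H)_\lambda.\tag{S.4}
$$

Apply this to the term $AG$ in (S.3), and split $\mathbb Mg$ and $\mathbb Mg_1$ by (S.1). The terms in $g_1^\perp$ cancel, leaving

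$$
(u,b^\zeta-s)_\lambda=\varepsilon\big(u,\ \phi+\psi A+(\zeta-\Lambda)\mathbb Mg^\perp\big)_\lambda+O(\varepsilon^2)\,\big\|1+|\Lambda|\big\|_\lambda\,\|u\|_\lambda .\tag{S.5}
$$

Each of $\phi(y)$ and $\psi(y)$ is a fixed smooth function plus $\Lambda$ times a fixed smooth function. The implied constant depends on neither $u$ nor $\lambda$.

We bound the three terms in turn. First,

$$
\varepsilon|(u,\phi)_\lambda|\le\varepsilon\kappa^{-1/2}\|\phi\|_\lambda\|u\|_{\lambda,\kappa}=o(\varepsilon^{3/2})\|u\|_{\lambda,\kappa},
$$

because $\kappa/d\to\infty$.

Second, given $\eta>0$, choose a smooth $\psi_0$ with $\|\psi-\psi_0\|_\lambda\le\eta$. Using (S.4) for $\psi_0$ and the Cauchy–Schwarz inequality for $\psi-\psi_0$, we get

$$
\varepsilon|(u,\psi A)_\lambda|\le(C_\eta\varepsilon^2+C\eta\,\varepsilon^{3/2})\|u\|_\lambda .
$$

So this term is $o(\varepsilon^{3/2})\|u\|_\lambda$, uniformly in $u$.

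Third, the last term is at most $\varepsilon^{3/2}\{\int(\zeta-\Lambda)^2w\lambda\}^{1/2}\|u\|_\lambda$.

Finally, by (i), the penalty part of $(u,b^\zeta-s)_{\lambda,\kappa}$ is $O(\varepsilon^3)\|u\|_{\lambda,\kappa}$. Now take $u=b^\zeta-b_{\lambda,\kappa}$. By (3), $\|u\|^2_{\lambda,\kappa}=(u,b^\zeta-s)_{\lambda,\kappa}$, and (iii) follows. ∎

## S.2. Proof of Theorem 1

Write $b=b_{\lambda,\kappa}$ and $b^*=b_{\lambda^*,\kappa}$, with biases $\beta$ and $\beta^*$. Apply Lemma 1(iii) to $(\lambda,\zeta)$ and $(\lambda^*,\zeta^*)$, and Lemma 1(ii) to $b^{\zeta^*}-b^\zeta$. Let $d\to\infty$, and then let $\zeta\to\Lambda$ and $\zeta^*\to\Lambda^*$ in $L^2(\lambda)$. The triangle inequality gives

$$
d^3\|b^*-b\|_\lambda^2\to\int(\Lambda^*-\Lambda)^2w\lambda\,dy.\tag{S.6}
$$

In the same way, parts (i) and (iii) of the lemma give

$$
\kappa\,(\|\beta\|_\lambda^2+\|\beta^*\|_\lambda^2)=o(\varepsilon^3).\tag{S.7}
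$$

Both statements need only $\kappa/d\to\infty$ and $\kappa\le d^M$.

By (3), $(b^*-b,b-s)_\lambda=-\kappa(\beta^*-\beta,\beta)_\lambda$. Also $q\le\lambda$. So, whenever the biases are bounded in norm, (1) gives

$$
\Delta_\kappa(\rho^*)=\|b^*-b\|_\lambda^2-2\kappa(\beta^*-\beta,\beta)_\lambda+O(\|\beta\|_\lambda+\|\beta^*\|_\lambda).\tag{S.8}
$$

By (S.7) and $\kappa\ge d^3$, the last two terms are $o(\varepsilon^3)$. With (S.6), this proves the second limit.

For the first limit, (S.3) gives $b^0-s=s'A/I+O_*(\varepsilon)$, and Lemma 1(iii) gives $\|b-b^0\|_\lambda=O(\varepsilon^{3/2})$. Since $\mathrm E_yA^2=\varepsilon I$, the limit follows from (1) and (S.7). ∎

## S.3. Proof of Corollary 1

Take $M=2$. Given $b\in\mathcal C$, choose $\kappa\le d^2$ with $\kappa/d\to\infty$ so slowly that $\kappa\sup_y(\mathrm E_yb-s)^2=o(\varepsilon^3)$. The penalties of $b$ and $b^\zeta$ are then $o(\varepsilon^3)$. By (3),

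$$
\|b-s\|_\lambda^2-\|b^\zeta-s\|_\lambda^2=\|b-b_{\lambda,\kappa}\|_{\lambda,\kappa}^2-\|b^\zeta-b_{\lambda,\kappa}\|_{\lambda,\kappa}^2+o(\varepsilon^3).
$$

If $w=0$ on $[0,1]$, Lemma 1(iii) shows that the right side is at least $-o(\varepsilon^3)$. Thus $b^0$ is fifth-order efficient.

Conversely, let $b$ be fifth-order efficient. Since $b^\zeta\in\mathcal C$, letting $\zeta\to\Lambda$ gives $\|b-b_{\lambda,\kappa}\|_\lambda=o(\varepsilon^{3/2})$ for every admissible $\lambda$. Apply this to $\lambda$ and to $\lambda^*=e^y\lambda$. Then (S.6) gives $\int w\lambda\,dy=0$, so $w=0$. ∎

## S.4. Two Facts on Gaussian Means

Let $\bar Z\sim N_J(m,\varepsilon\mathbf I)$. Derivative tensors carry the Euclidean inner product. Both facts below are standard.

First, suppose that $u(\bar Z)$ is square integrable at some $m_0$. Writing $U(m)=\mathrm E_mu$ through the likelihood ratio with respect to $m_0$ shows that $U$ is entire. The Cauchy–Schwarz inequality gives

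$$
|U(m)|^2\le \mathrm E_{m_0}(u^2)\,e^{|m-m_0|^2/\varepsilon},\qquad m\in\mathbb C^J,
$$

so $U\in\mathcal A$. At any $m$ where $u_1$ and $u_2$ are square integrable, Parseval's identity for Hermite polynomials reads

$$
\mathrm E_m(u_1u_2)=\sum_{k\ge0}\frac{\varepsilon^k}{k!}\langle D^kU_1(m),D^kU_2(m)\rangle.\tag{S.9}
$$

Second, suppose that $U\in\mathcal A$ satisfies $|U(m)|\le C_1e^{C|m|^2}$, and that $\varepsilon<1/(4C)$. Following Stefanski (1989), set $\hat U(x)=\mathrm E\,U(x+i\sqrt\varepsilon W)$, with $W$ standard normal. Then $\hat U$ is real and $|\hat U(x)|\le C_2e^{C|x|^2}$, so $\mathrm E_m\hat U^2$ is locally bounded. By the mean value property of entire functions, $\mathrm E_m\hat U=U(m)$.

Applying (S.9) to $\hat U$ at one fixed small $\varepsilon$ shows that each $U\in\mathcal A$ satisfies

$$
|D^kU|\le C_3^{k+1}\sqrt{k!}\qquad\text{on compact subsets of }\mathbb R^J.\tag{S.10}
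$$

## S.5. Proof of Theorem 2

**Part (i).** We first show that

$$
\int|\mathrm E_y(uA)|\,\lambda\,dy\le C\varepsilon\|u\|_{\lambda,\kappa}\qquad\text{for all }u\in\mathcal H.\tag{S.11}
$$

By density we may take $u$ bounded. Let $r(y)=\mathrm E_yu$. Then $r'=d\,\mathrm E_y(uA)$, and

$$
|r''|=|\mathrm E_y\{u(d^2A^2+d\bar\ell_2)\}|\le Cd\,(\mathrm E_yu^2)^{1/2}.
$$

Divide $[0,1]$ into $d$ intervals of length $\varepsilon$. Call an interval $L$ *good* if $\max_L\lambda\le4\min_L\lambda$. On each interval we have the interpolation inequality

$$
\int_Lr'^2\le C\Big(\varepsilon^{-2}\int_Lr^2+\varepsilon^2\int_Lr''^2\Big).
$$

On good intervals we may insert the weight $\lambda$. Summing over them and using $\kappa\ge d^2$ gives $\int_{\rm good}r'^2\lambda\le C\|u\|^2_{\lambda,\kappa}$. Their contribution to (S.11) is therefore as claimed.

On any other interval, $\max_L\sqrt\lambda$ is at most twice the oscillation of $\sqrt\lambda$. Hence $\int_L\lambda\le\varepsilon^2\int_L\lambda'^2/\lambda$, and these intervals have total weight $O(\varepsilon^2)$. Since $|\mathrm E_y(uA)|\le C(\varepsilon\,\mathrm E_yu^2)^{1/2}$, they contribute $O(\varepsilon^{3/2})\|u\|_\lambda$. This proves (S.11).

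For $\rho^*\in\mathcal R_K$ we have $K^{-2}\le\lambda^*/\lambda\le K^2$. Combining (S.11), Lemma 1(i) and $b^0-s=s'A/I+O_*(\varepsilon)$ gives

$$
|(u,b^0-s)_{\lambda^*,\kappa}|\le C\varepsilon\|u\|_{\lambda^*,\kappa},
$$

uniformly over $\mathcal R_K$. By (3), $\|b^0-b^*\|_{\lambda^*,\kappa}=O(\varepsilon)$. Thus $\|b^*-b\|_\lambda=O(\varepsilon)$ and $\kappa^{1/2}\|\beta^*\|_\lambda=O(\varepsilon)$. The bound on $\beta$ in (S.7) still holds, so (S.8) gives

$$
\Delta_\kappa(\rho^*)=\|b^*-b\|_\lambda^2+O(\varepsilon^{5/2})=O(\varepsilon^2).\tag{S.12}
$$

**Part (ii).** Let $\omega=\sqrt d$ and $\eta=1-1/K$, and define $\rho^*$ by $\lambda^*=\lambda(1+\eta\sin\omega y)$. The ratio $\lambda^*/\lambda$ lies between $\rho^*/\rho$ and its square, so $\rho^*\in\mathcal R_K$.

Take $U(m)=(m_2-m_1^2)\cos(\omega m_1)$ and $u=\hat U(\bar Z)$. Then $\mathrm E_yu=0$ for all $y$, and hence $\mathrm E_y(uA)=0$. On the curve, $|D^kU|\le Ck^2\omega^{k-1}$, so (S.9) gives $\|u\|_{\lambda^*}=O(\varepsilon^{1/2})$. Moreover,

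$$
\mathrm E_y(u\,\mathbb Mg^\perp)=\varepsilon I^{-2}\langle\nabla U,\mu''\rangle=2\varepsilon I^{-2}\cos\omega y.
$$

Apply (S.5) with weight $\lambda^*$ and $\zeta=0$, noting that $\|\Lambda^*\|_{\lambda^*}=O(\omega)$. By the Riemann–Lebesgue lemma,

$$
(u,b^0-s)_{\lambda^*}=-2\varepsilon^2\int I^{-2}\cos(\omega y)\,\lambda^{*\prime}dy+O(\varepsilon^2)=-\eta\,\varepsilon^{3/2}\Big\{\int I^{-2}\lambda\,dy+o(1)\Big\}.
$$

By (3), $(u,b^*-s)_{\lambda^*}=0$. The Cauchy–Schwarz inequality therefore gives $\|b^0-b^*\|_{\lambda^*}\ge c\,\varepsilon$ for some $c>0$ and all large $d$. Since $\|b^0-b\|_\lambda=O(\varepsilon^{3/2})$, the claim follows from (S.12). ∎

## S.6. Proof of Lemma 2

Let $r=\dim\mathcal N_y$ and fix $y_0$. Choose $G_1,\dots,G_r\in\mathcal J$ whose gradients form a basis of $\mathcal N_{y_0}$. Order the coordinates so that their Jacobian in $m_1,\dots,m_r$ is nonsingular at $\mu(y_0)$. Let $\mathcal M$ be a small connected piece of their common zero set around $\mu(y_0)$. It is an analytic manifold that contains the curve locally, and by (B3) its normal spaces along the curve are the $\mathcal N_y$.

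For $j>r$, define the vector field

$$
\mathcal D_jU=\det\frac{\partial(G_1,\dots,G_r,U)}{\partial(m_1,\dots,m_r,m_j)} .
$$

These fields annihilate each $G_i$ and span the tangent spaces of $\mathcal M$. They map $\mathcal A$ into itself. They also map $\mathcal J$ into itself, because any $r+1$ vectors of $\mathcal N_y$ are linearly dependent.

Hence, for $U\in\mathcal J$, all iterated derivatives of $U|_{\mathcal M}$ vanish at $\mu(y_0)$. By analyticity, $U=0$ on $\mathcal M$. ∎

## S.7. Proof of Theorem 3

By sufficiency, the optimal pseudo-labels are functions of $\bar Z$. All derivative tensors below are evaluated at $\mu(y)$. Let $\tau=\mu'/|\mu'|$ and $\mathcal W_y=\tau^\perp\supset\mathcal N_y$, and let $\odot$ denote the symmetrized tensor product. By compactness, fix finitely many $G_i\in\mathcal J$ whose gradients span every $\mathcal N_y$.

**Step 1: a convenient extension of $s$.** We construct $F=S+\sum_ic_iG_i$, with $c_i\in C_c^\infty(\mathbb R^J)$, such that

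$$
D^kF\ \perp\ \mathcal N_y\odot\mathcal W_y^{\odot(k-1)},\qquad k=1,2,3.\tag{S.13}
$$

A smooth field in $\mathcal N_y\odot\mathcal W_y^{\odot(k-1)}$ can be written as $k!\sum_i\nabla G_i\odot C_i$, with smooth $C_i(y)\in\mathcal W_y^{\odot(k-1)}$. Near the curve, let $y(m)$ index the point of $\mu(\mathcal Y)$ nearest to $m$. Set

$$
\tilde c_i(m)=\big\langle C_i(y(m)),\ \{m-\mu(y(m))\}^{\otimes(k-1)}\big\rangle,
$$

and cut it off away from the curve. Along the curve, $\sum_i\tilde c_iG_i$ has the given field as its $k$th derivative, and its lower derivatives vanish. Subtracting such functions from $S$, successively for $k=1,2,3$, gives (S.13). In particular, $\nabla F=\xi$.

**Step 2: integration by parts.** By (S.13), $D^kF$ is the sum of a tensor of the form $\tau\odot B$ and a tensor in $(\mathcal N_y^\perp)^{\odot k}$. Since $\xi'=D^2F\,\mu'$, for $k=2$ the first summand can be taken to be $2\mu'\odot h$, where $h=\Pi\xi'/I$.

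Let $U\in\mathcal J$. Contracting $D^kU$ with $\mu'$ gives $\partial_yD^{k-1}U$. By Lemma 2, $U$ vanishes on $\mathcal M$. Differentiating this identity $k$ times in a chart expresses the restriction of $D^kU$ to $\mathcal N_y^\perp$ linearly in $DU,\dots,D^{k-1}U$. The coefficients are smooth and do not depend on $U$.

After a partition of unity in $y$, there are therefore smooth fields $v_0,B_1,B_2,B_3$, not depending on $U$, such that

$$
\tfrac12\langle D^2F,D^2U\rangle=\langle h,\partial_y\nabla U\rangle+\langle v_0,\nabla U\rangle,
$$

$$
\langle D^3F,D^3U\rangle=\langle B_1,\partial_yD^2U\rangle+\langle B_2,D^2U\rangle+\langle B_3,\nabla U\rangle .
$$

Put $v_1=\Pi(h'-v_0)$, and recall that $\nabla U\in\mathcal N_y$. Integrating by parts against an admissible $\lambda$ gives

$$
\tfrac12\int\langle D^2F,D^2U\rangle\lambda\,dy=-\int\langle v_1+\Lambda h,\nabla U\rangle\lambda\,dy,\tag{S.14}
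$$

$$
\Big|\int\langle D^3F,D^3U\rangle\lambda\,dy\Big|\le C\Big\{\int(|\nabla U|^2+|D^2U|^2)\lambda\,dy\Big\}^{1/2}.\tag{S.15}
$$

**Step 3: an exactly unbiased candidate.** For smooth $\zeta$, the case $k=1$ of Step 1 gives $F_\zeta=\sum_ic_{i,\zeta}G_i$ with $\nabla F_\zeta=v_1+\zeta h$. We make $F+\varepsilon F_\zeta$ entire by Fourier truncation, a device also used by Zhou and Li (2019). Replace each coefficient $c_i$ or $c_{i,\zeta}$ by its truncation to frequencies of length at most $\omega=\varepsilon^{-1/4}$, and call the resulting function $S_\zeta$.

The Fourier transform of a coefficient $c$ decays faster than any power. Its truncation $c^\omega$ is therefore entire of exponential type, and satisfies

$$
\|c^\omega-c\|_{C^3}=O(\varepsilon^2),\qquad |D^kc^\omega|\le C\omega^{\max(k-4,0)}\ \text{ on }\mathbb R^J .
$$

Thus $S_\zeta-S\in\mathcal J$, and $|S_\zeta(m)|\le C_\varepsilon e^{C|m|^2}$ with $C$ independent of $\varepsilon$. By Section S.4, $b^\zeta:=\hat S_\zeta(\bar Z)$ is in $\mathcal H$ and is exactly unbiased for $s$, for all large $d$.

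By Leibniz' rule and (S.10), $|D^kS_\zeta|\le C^{k+1}\omega^{k-4}\sqrt{k!}$ for $k\ge4$. Since $\varepsilon\omega^2\to0$, we have, uniformly on the curve,

$$
D^kS_\zeta=D^kF+\varepsilon D^kF_\zeta+O(\varepsilon^2)\quad(k\le3),\qquad \sum_{k\ge4}\frac{\varepsilon^k}{k!}|D^kS_\zeta|^2=O(\varepsilon^4).\tag{S.16}
$$

**Step 4: near-optimality.** Let $u=b^\zeta-b_{\lambda,\infty}$. Its mean function $U$ belongs to $\mathcal J$, and $\|u\|_\lambda^2=(u,b^\zeta)_\lambda$. By (S.9),

$$
\int|D^kU|^2\lambda\,dy\le k!\,\varepsilon^{-k}\|u\|_\lambda^2 .
$$

Expand $(u,b^\zeta)_\lambda$ by (S.9) and (S.16). The term $k=0$ vanishes. Up to errors $O(\varepsilon^2)\|u\|_\lambda$, the other terms are as follows.

- The term $k=1$ is $\varepsilon^2\int\langle v_1+\zeta h,\nabla U\rangle\lambda$, because $\xi\perp\nabla U$.
- The term $k=2$ is $-\varepsilon^2\int\langle v_1+\Lambda h,\nabla U\rangle\lambda$, by (S.14).
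- The term $k=3$ is absorbed in the error, by (S.15).
- The sum over $k\ge4$ is absorbed in the error, by (S.16) and the Cauchy–Schwarz inequality.

The terms in $v_1$ cancel, and hence

$$
\|b^\zeta-b_{\lambda,\infty}\|_\lambda\le\varepsilon^{3/2}\Big\{\int(\zeta-\Lambda)^2|h|^2\lambda\,dy\Big\}^{1/2}+O(\varepsilon^2).
$$

The same bound holds for $(\lambda^*,\zeta^*)$. Finally, (S.9) and (S.16) give

$$
\mathrm E_y(b^\zeta-s)^2=\varepsilon|\xi|^2+O(\varepsilon^2),\qquad \mathrm E_y(b^{\zeta^*}-b^\zeta)^2=\varepsilon^3(\zeta^*-\zeta)^2|h|^2+O(\varepsilon^4).
$$

The first identity, with (1), proves the first limit. For the second limit, let $d\to\infty$, then let $\zeta\to\Lambda$ and $\zeta^*\to\Lambda^*$ in $L^2(\lambda)$, and apply Proposition 1(i). ∎
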